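\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\dec}{\mathsf{d}}
\newcommand{\x}{\hat{\mathsf{x}}}
\newcommand{\Li}{\mathsf{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\cC}{\mathscr{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sequential Joint Detection and Estimation\\ with Unrestricted Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random parameter, seen in Gaussian noise through observed gains, must be detected and, when present, estimated, at a combined cost of at most $C$. Yilmaz, Moustakides and Wang found the best scheme whose stopping time depends on the gains alone. We remove this restriction. A single scheme, designed without a model for the gains, meets the constraint on each realization of the gains and minimizes the expected energy up to its last sample. For i.i.d.\ gains with finite fourth moment it is within a constant number of samples of the optimum, uniformly in $C$. We also find the first two terms of the optimum performance as $C\to0$. The restricted scheme loses a factor of order $\log(1/C)$ on average over the two hypotheses, and a factor of order $1/C$ under the alternative.
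\end{abstract}

\section{Introduction}

Let pairs $(y_t,h_t)$ be acquired one at a time and obey
\begin{equation}
y_t=xh_t+w_t,\qquad t=1,2,\ldots,
\end{equation}
where $\{w_t\}$ is noise, $h=\{h_t\}$ is a sequence of gains, and there are two possibilities for $x$:
\[
\Hyp_0:\ x=0,\qquad\qquad \Hyp_1:\ x\text{ is random with pdf }\varphi .
\]
The standard example is a receiver that listens to a fading channel whose gain it can measure. It must find out quickly whether anything is being sent and, if so, recover the transmitted value. A scheme for this task is a triplet $(T,d_T,\hat x_T)$ made of a stopping time, a decision and an estimate.

For a fixed sample size, problems of this kind were studied by Middleton and Esposito (1968) and Moustakides et al.\ (2012), among others. The sequential problem above is due to Yilmaz, Moustakides and Wang (2013), henceforth YMW. They bound a combined detection and estimation cost by a level $C$, and they require $T$ to be adapted to $\cH_t=\sigma\{h_1,\ldots,h_t\}$. Their theorem states that the fastest such scheme stops when the energy of the gains reaches a fixed threshold $\gamma$. It needs no statistical description of the gains. On the other hand, it cannot react to the data $\{y_t\}$, however conclusive these are. YMW accept this because, with the full history, one meets a two-dimensional stopping problem whose thresholds depend on the gains.

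Later work has followed two lines; see the survey of Reinhard and Zoubir (2026). Yilmaz, Li and Wang (2016) treat vector and nonlinear models with general costs, but keep $T$ adapted to $\{\cH_t\}$. Reinhard, Fau\ss{} and Zoubir (2018) let $T$ use all the data and minimize the expected sample size by dynamic programming. They need a finite horizon and conditionally i.i.d.\ observations with known law, which here would include the law of the gains. The asymptotic theory of Reinhard, Fau\ss{} and Zoubir (2021) rests on the Bayes risk after $n$ samples being $O(1/n)$. This fails in the present model, where the prior does not stay away from the null and the risk is of order $\sqrt{(\log n)/n}$.

We show that the restriction on $T$ can be dropped while the gains are left without a model. In Theorem~\ref{th:1} the constant $\gamma$ is replaced by a data-dependent threshold. For every $C$ and each realization of the gains, the expected energy used before the last sample is at most the expected energy of any competing scheme. For i.i.d.\ gains, the expected sample size exceeds the optimum by at most $\Exp[h_1^4]/\Exp[h_1^2]^2$, which is two samples under Rayleigh fading.

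Theorem~\ref{th:2} measures the improvement. Let $\ell=\log(1/C)$, $\varphi_0=\varphi(0)$, and let $c_1,c_e$ be the weights of a miss and of the squared error. The scheme of YMW uses energy at least $\gamma\sim8c_1^2\varphi_0^2\,\ell/C^2$. If $\Hyp_0$ has probability $p$, the least expected energy is
\[
\begin{array}{ll}
\displaystyle \frac{pKc_1^2\varphi_0^2}{C^2}+\frac{2c_1\varphi_0\sqrt{2p(1-p)Kc_e}}{C^{3/2}}+O\Big(\frac{\ell}{C}\Big)&\quad\text{for }0<p<1,\\[3ex]
\displaystyle \frac{\big(\varphi_0\sqrt{8c_1\ell}+\sqrt{c_e}\big)^2+O(\ell^{3/7})}{C}&\quad\text{for }p=0,
\end{array}
\]
up to the energy of the last sample. Here $K$ is a universal constant. Our setting is the following.

\smallskip
{\sc Assumptions:} i)~$x$, $\{h_t\}$ and $\{w_t\}$ are mutually independent, and the $w_t$ are i.i.d.\ $\cN(0,\sigma^2)$. ii)~$\varphi$ is the $\cN(\mu_x,\sigma_x^2)$ pdf, with $\mu_x,\sigma_x,\sigma$ known. iii)~$\sum_t h_t^2=\infty$ a.s. iv)~$T$ is a stopping time of $\cF_t=\sigma\{\xi,(y_1,h_1),\ldots,(y_t,h_t)\}$, a.s.\ finite under both hypotheses, and $d_T,\hat x_T$ are $\cF_T$-measurable. The variable $\xi$ is an independent source of randomization. Only iv) differs from YMW, and Remark~1 explains how to do without $\xi$.

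\smallskip
We write $\Pro^x,\Exp^x$ when the value of $x$ is fixed, and $\Pro_i,\Exp_i$ under $\Hyp_i$, the randomness of $x$ being included. The standard Gaussian pdf and cdf are $\phi$ and $\Phi$. Statements about realizations of $h$ are understood outside a null set.

Several earlier ideas enter the analysis. Running a Brownian motion on the information clock is classical; see Jennison and Turnbull (2000) and, for sequential estimation, Cetin, Novikov and Shiryaev (2013). Reducing a test without an indifference zone to a Brownian problem with a flat prior goes back to Chernoff (1961) and Lai (1988), who test the sign of a drift. The closest works on a point null are Lerche (1986), on tests of power one with a sampling cost that depends on the drift, and Johnson, Pedersen, Peskir and Zucca (2022), on the optimal stopping problem for detecting a random drift. Both concern detection alone, in continuous time. Our Lemmas~\ref{lem:stop} and~\ref{lem:shape} use standard methods of that area.

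\section{Problem formulation}

Fix weights $c_0,c_1>0$ and $c_e\ge0$. We use the combined cost of YMW, conditioned on the gains:
\begin{multline}
\cC(T,d_T,\hat x_T\,|\,h)=c_0\Pro_0(d_T=1|h)+c_1\Pro_1(d_T=0|h)\\
+c_e\Exp_1\big[(\hat x_T-x)^2\ind{d_T=1}+x^2\ind{d_T=0}\,\big|\,h\big].
\label{eq:cost}
\end{multline}
The first two terms form the \emph{detection cost} and the last one the \emph{estimation cost}. For $\{\cH_t\}$-adapted $T$, conditioning on $h$ is the same as conditioning on $\cH_T$, as YMW do. A triplet is \emph{feasible} if \eqref{eq:cost} is at most $C$ on each realization. We assume
\[
0<C<C_{\max}=\min\{c_0,c_1+c_e\mu_x^2\}+c_e\sigma_x^2,
\]
since the cost $C_{\max}$ can be reached without sampling.

Given $h$, the time $T$ is now random. We therefore fix $p\in[0,1)$, put $q=1-p$ and $\Pro=p\Pro_0+q\Pro_1$, and seek a feasible triplet with the smallest expected sample size under $\Pro$. The choice $p=0$ measures the delay when the signal is present.

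The data enter through
\[
U_t=\frac1{\sigma^2}\sum_{n=1}^th_n^2,\qquad V_t=\frac1{\sigma^2}\sum_{n=1}^th_ny_n .
\]
We call $U_t$ the energy and set $U_{-1}=U_0=V_0=0$. These statistics, and the threshold $\gamma$, are those of YMW divided by $\sigma^2$.

We also need a problem from which the gains are absent. Let $X_u=xu+B_u$, $u\ge0$, where $B$ is a standard Brownian motion. Let $\{\cG_u\}$ be the right-continuous filtration generated by $X$ and an independent randomization. A \emph{rule} $(\tau,d,\hat x)$ consists of a $\{\cG_u\}$-stopping time, a.s.\ finite under both hypotheses, and a $\cG_\tau$-measurable decision and estimate. Its cost $\cC(\tau,d,\hat x)$ is \eqref{eq:cost} without the conditioning. Define
\begin{equation}
m(p,C)=\inf\{\Exp[\tau]:\ \cC(\tau,d,\hat x)\le C\}.
\label{eq:m}
\end{equation}

\section{Optimum solution}

We first connect triplets with rules. Next we settle the decision and the estimate for an arbitrary stopping time. Finally we solve \eqref{eq:m} and carry the solution back to the observed data.

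\subsection{Energy as a clock}

\begin{lemma}\label{lem:clock}
\emph{(a)} For every triplet and each realization $h$ there is a rule with cost $\cC(T,d_T,\hat x_T|h)$ and with $\Exp[\tau]=\Exp[U_T|h]$.

\emph{(b)} The process $X$ can be built from the observations and $\xi$ so that $X_{U_t}=V_t$, the path of $X$ on $[0,U_t]$ is $\cF_t$-measurable, and $(x,X)$ is independent of $h$.
\end{lemma}

\begin{proof}
(a) Given $X$, put $y_t=\sigma^2(X_{U_t}-X_{U_{t-1}})/h_t$ if $h_t\ne0$. If $h_t=0$, draw $y_t\sim\cN(0,\sigma^2)$ from the randomization. Given $x$, these variables are independent $\cN(xh_t,\sigma^2)$. Apply the triplet to them and let $\tau=U_T$. This is a stopping time, because $\{\tau\le u\}=\{T\le t(u)\}$ with $t(u)=\max\{t:U_t\le u\}$.

(b) Generate independent standard Brownian bridges $B^{(1)},B^{(2)},\ldots$ from $\xi$. For $u=U_{t-1}+r(U_t-U_{t-1})$, $0\le r\le1$, set
\[
X_u=V_{t-1}+r(V_t-V_{t-1})+\sqrt{U_t-U_{t-1}}\,B^{(t)}_r .
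\]
By Assumption iii) this defines $X_u$ for all $u$. Given $(x,h)$, the increments of $V_t-xU_t$ are independent $\cN(0,U_t-U_{t-1})$. Hence $X_u-xu$ is a standard Brownian motion, whatever the values of $x$ and $h$.
\end{proof}

\subsection{Optimum estimation and detection}

Let $\kappa=\sigma_x^{-2}$, $S_u=u+\kappa$, $Z_u=X_u+\mu_x\kappa$, and
\[
\psi(s,z)=\int_{-\infty}^{\infty} e^{xz-x^2s/2}dx=\sqrt{2\pi/s}\;e^{z^2/(2s)} .
\]
On the half-plane $s\ge\kappa$ define
\[
\Li=\varphi_0\psi,\quad \x=\frac zs,\quad g_0=\Li\Big(c_1+c_e\x^2+\frac{c_e}s\Big),\quad g_1=c_0+\frac{c_e\Li}s,\quad g=\frac{\min\{g_0,g_1\}}{p+q\Li}.
\]
A subscript $\tau$ means evaluation at $(S_\tau,Z_\tau)$. The next lemma says that the estimator and the detector of YMW remain optimum when the stopping time uses the data.

\begin{lemma}\label{lem:term}
Let $\tau$ be finite under both hypotheses. The cost is minimized by the estimate $\x_\tau$ and the decision
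\begin{equation}
\dec_\tau=\ind{c_0\le\Li_\tau(c_1+c_e\x_\tau^2)},
\label{eq:dec}
\end{equation}
and its minimum is $\cC(\tau)=\Exp[g(S_\tau,Z_\tau)]$. The estimation cost of any rule is at least $c_e\Exp_1[1/S_\tau]$. The function $g$ is positive, continuous and bounded. Moreover, any stopping time with $\Exp_1[\tau]<\infty$ is finite under $\Pro_0$.
\end{lemma}

\begin{proof}
On $\cG_\tau\cap\{\tau<\infty\}$ we have $d\Pro^x/d\Pro_0=e^{xX_\tau-x^2\tau/2}$. Multiplying by $\varphi(x)=\varphi_0e^{\mu_x\kappa x-\kappa x^2/2}$ gives $\Li_\tau$ times the $\cN(\x_\tau,1/S_\tau)$ pdf. So $\Li_\tau=d\Pro_1/d\Pro_0$ on $\cG_\tau$, and the posterior variance is $1/S_\tau$. This gives the bound on the estimation cost, and also
\[
\cC(\tau,d,\hat x)=\Exp_0\big[g_0(S_\tau,Z_\tau)\ind{d=0}+\{g_1(S_\tau,Z_\tau)+c_e\Li_\tau(\hat x-\x_\tau)^2\}\ind{d=1}\big].
\]
The first claim follows by minimizing pointwise and using $d\Pro/d\Pro_0=p+q\Li_\tau$. Boundedness follows from $qg\le c_e/\kappa+\min\{c_1+c_e\x^2,c_0/\Li\}$, since $\Li\ge\varphi_0$ when $|\x|\ge1$.

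Let $\pi=\Pro_0(\tau=\infty)$. The Cauchy--Schwarz inequality gives $\Pro_0(F)^2\le e^{x^2u}\Pro^x(F)$ for $F\in\cG_u$. With $u=x^{-2}$ and $F=\{\tau>u\}$ we get $\Exp^x[\tau]\ge\pi^2/(ex^2)$. This is integrable against $\varphi$ only if $\pi=0$.
\end{proof}

Later observations may be ignored, so $\tau\le\tau'$ implies $\cC(\tau')\le\cC(\tau)$. For constant $\tau=u$, Lemma~3 of YMW shows that $\cC(u)$ decreases continuously and strictly from $C_{\max}$ to $0$. Their threshold is the solution of $\cC(\gamma)=C$. In particular $m(p,C)\le\gamma$.

\subsection{Optimum stopping time}

For $s\ge\kappa$, let $\Pro^{s,z}$ be the law under which $x=0$ with probability $p/(p+q\Li(s,z))$, $x\sim\cN(z/s,1/s)$ otherwise, and $(S_u,Z_u)=(s+u,z+X_u)$. By the posterior computed above this is a strong Markov family, and $\Pro=\Pro^{\kappa,\mu_x\kappa}$. For $\lambda>0$ put
\begin{equation}
D_\lambda=\big\{(s,z):\ \Exp^{s,z}[\tau+\lambda g(S_\tau,Z_\tau)]\ge\lambda g(s,z)\text{ for all bounded }\tau\big\}.
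\label{eq:D}
\end{equation}
Let $\tau_\lambda$ and $\tau_{\lambda+}$ be the entry times of $(S,Z)$ into $D_\lambda$ and into $\bigcup_{\lambda'>\lambda}D_{\lambda'}$.

\begin{lemma}\label{lem:stop}
There is $\lambda>0$ and a stopping time $\tau^*$, selected between $\tau_\lambda$ and $\tau_{\lambda+}$ by an initial toss of a suitably biased coin, such that $\cC(\tau^*)=C$ and $\Exp[\tau^*]=m(p,C)$. Every rule satisfies
\begin{equation}
\Exp[\tau]+\lambda\,\cC(\tau,d,\hat x)\ge m(p,C)+\lambda C .
\label{eq:lagr}
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\tau_\lambda$ minimizes $J_\lambda(\tau)=\Exp[\tau]+\lambda\cC(\tau)$. By conditioning, randomization cannot lower the infimum. We use the following fact (Peskir and Shiryaev 2006, Corollary~2.9). Consider a continuous strong Markov process, a finite horizon and a bounded continuous loss. If the minimal expected loss is upper semicontinuous in the initial state, it is optimal to stop on entering the set where it equals the loss.

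Take the loss $s+\lambda g(s,z)$ and the horizon $S_\tau\le N$. The law of $X$ under $\Pro^{s,z}$ is continuous in $(s,z)$ in total variation. Hence, for a fixed stopping time $\tau$ of $X$, the expected loss of $\tau\wedge(N-s)$ is continuous, and the infimum over $\tau$ is upper semicontinuous. So the stopping set $D^N_\lambda$, in which we include $\{s\ge N\}$, is closed, and its entry time $\tau^N$ is optimal. The sets $D^N_\lambda$ decrease to $D_\lambda$, and $\Exp[\tau^N]\le\lambda\sup g$. By continuity of the paths, $\tau^N\uparrow\tau_\lambda$ and $\Exp[\tau_\lambda]\le\lambda\sup g$. Letting $N\to\infty$ in $J_\lambda(\tau^N)\le J_\lambda(\tau\wedge(N-\kappa))$ gives $J_\lambda(\tau_\lambda)\le J_\lambda(\tau)$. By Lemma~\ref{lem:term}, $\tau_\lambda$ is finite under both hypotheses.

The inequality in \eqref{eq:D} is linear in $\lambda$ and holds at $\lambda=0$. So the closed sets $D_\lambda$ decrease in $\lambda$, and $\bigcap_{\lambda'<\lambda}D_{\lambda'}=D_\lambda$. Therefore $\tau_{\lambda'}\uparrow\tau_\lambda$ as $\lambda'\uparrow\lambda$, and $\tau_{\lambda'}\downarrow\tau_{\lambda+}$ as $\lambda'\downarrow\lambda$. By dominated convergence the costs converge, and $\tau_{\lambda+}$ also minimizes $J_\lambda$.

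The function $\cC(\tau_\lambda)$ is nonincreasing. It tends to $C_{\max}$ as $\lambda\to0$, because $\tau_\lambda\downarrow0$. It tends to $0$ as $\lambda\to\infty$, because $\cC(\tau_\lambda)\le u/\lambda+\cC(u)$ for every $u$. Thus some $\lambda>0$ has $\cC(\tau_{\lambda+})\le C\le\cC(\tau_\lambda)$. A mixture $\tau^*$ of these two times has cost $C$ and minimizes $J_\lambda$. Both remaining claims follow.
\end{proof}

The stopping set does not involve the gains. To describe its shape, let $D^i_\lambda=D_\lambda\cap\{g_i\le g_{1-i}\}$ be the part where deciding for $\Hyp_i$ is optimum.

\begin{lemma}\label{lem:shape}
Let $|z|\le|z'|$. If $(s,z')\in D^0_\lambda$, then $(s,z)\in D^0_\lambda$. If $(s,z)\in D^1_\lambda$ and $qs^2\ge\lambda c_e$, then $(s,z')\in D^1_\lambda$.
\end{lemma}

\begin{proof}
Start the process at $(s,z)$. Under $\Hyp_0$ the processes $\Li$, $g_0$ and $g_1+c_e\int\Li S^{-2}du$ are martingales. Changing measure in \eqref{eq:D}, we find that $(s,z)$ lies in $D^0_\lambda$, respectively $D^1_\lambda$, if and only if for all bounded $\tau$
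\begin{gather*}
\Exp_1\Big[\int_0^\tau(q+p/\Li_u)\,du-\lambda\big(c_1+c_e\x_\tau^2-c_0/\Li_\tau\big)^+\Big]\ge0,\\
\text{respectively}\quad\Exp_0\Big[\int_0^\tau\big\{p+\Li_u(q-\lambda c_eS_u^{-2})\big\}du-\lambda\big(c_0-\Li_\tau(c_1+c_e\x_\tau^2)\big)^+\Big]\ge0 .
\end{gather*}
The first bracket is nonincreasing in the path of $|Z|$. The second is nondecreasing when $qs^2\ge\lambda c_e$.

Under $\Hyp_i$ we have $dZ=i(Z/S)\,du+dW$ for a Brownian motion $W$. By symmetry, take $0\le z<z'$. Drive the solutions $Z,Z'$ started at $z,z'$ by the same $W$ until $Z=-Z'$, and let $Z=-Z'$ afterwards. Until that time $Z'-Z$ is positive and deterministic. So the two processes have the right laws, generate the same filtration, and satisfy $|Z|\le|Z'|$. The claims follow.
\end{proof}

Since $\Li$ increases with $|z|$, we accept $\Hyp_0$ when the likelihood ratio falls below a function of the energy. Once $qS^2>\lambda c_e$, we accept $\Hyp_1$ when it rises above a second such function. We can now return to the original observations.

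\begin{theorem}\label{th:1}
Let $0<C<C_{\max}$. Apply $\tau^*$ to the process $X$ of Lemma~\ref{lem:clock}(b), stop at
\begin{equation}
\T=\inf\{t\ge0:\ U_t\ge\tau^*\},
\label{eq:T}
\end{equation}
and use the estimate $\x$ and the decision \eqref{eq:dec} at the point $(U_\T+\kappa,V_\T+\mu_x\kappa)$. This triplet does not depend on the law of the gains, and it is feasible. Let $T$ be the stopping time of any feasible triplet.
\begin{enumerate}
\item[\rm(i)] On each realization of the gains,
\[
\Exp[U_{\T-1}|h]\le m(p,C)\le\Exp[U_T|h].
\]
In particular, $\Exp[\T|h]\le\Exp[T|h]+1$ when $|h_t|$ does not vary with $t$.
\item[\rm(ii)] If the gains are i.i.d.\ with $\Exp[h_1^4]<\infty$, and $\bar u=\Exp[U_1]$, then
\[
\Exp[\T]-\frac{\Exp[h_1^4]}{\Exp[h_1^2]^2}\le\frac{m(p,C)}{\bar u}\le\Exp[T].
\]
\item[\rm(iii)] If there are constants $\bar u>0,H,H'$ with $U_t-U_{t-1}\le H$ and $|\Exp[U_{t+n}-U_t|\cH_t]-n\bar u|\le H'$ for all $t,n\ge0$, then
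\[
\Exp[\T]\le\Exp[T]+(H+4H')/\bar u .
\]
\item[\rm(iv)] On a realization with $U_t/t\to\bar u\in(0,\infty)$, both $\Exp[\T|h]$ and $\inf_T\Exp[T|h]$ are asymptotic to $m(p,C)/\bar u$ as $C\to0$.
\end{enumerate}
In {\rm(ii)} and {\rm(iii)} the competitor may be designed for the true law of the gains, and it need only meet the constraint on average over $h$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:clock}(b), the event $\{\T\le t\}=\{\tau^*\le U_t\}$ belongs to $\cF_t$ up to a null set. Since $\tau^*$ is finite and $U_t\to\infty$, the time $\T$ is finite. Given $h$, $U_\T$ is a $\{\cG_u\}$-stopping time with $U_\T\ge\tau^*$. The conditional cost is therefore $\cC(U_\T)\le\cC(\tau^*)=C$.

(i) The first inequality holds because $U_{\T-1}\le\tau^*$ and $\tau^*$ is independent of $h$. Lemma~\ref{lem:clock}(a) and \eqref{eq:lagr} give
\[
\Exp[U_T|h]\ge m(p,C)+\lambda\{C-\cC(T,d_T,\hat x_T|h)\}.
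\]
This proves the second inequality. It also shows that $\Exp[U_T]\ge m(p,C)$ when the constraint holds only on average.

(ii) Wald's identity gives $\Exp[U_T]=\bar u\Exp[T]$ and $\Exp[U_\T]=\bar u\Exp[\T]$. By Lorden (1970), a random walk with nonnegative steps exceeds any fixed level, at first passage, by at most $\Exp[U_1^2]/\Exp[U_1]$ on average. Conditioning on $\tau^*$ gives $\Exp[U_\T]\le m(p,C)+\Exp[U_1^2]/\bar u$.

(iii) For functions of $h$, conditioning on $\cF_t$ and on $\cH_t$ agree. For a stopping time $T\le N$, the variables $U_N-\bar uN$ and $U_N-U_T-\bar u(N-T)$ thus have means in $[-H',H']$. Hence $\Exp[U_T]$ and $\bar u\Exp[T]$ differ by at most $2H'$. Monotone convergence extends this to unbounded times. So $\bar u\Exp[\T]\le m(p,C)+H+2H'\le\bar u\Exp[T]+H+4H'$.

(iv) For $0<\epsilon<\bar u$ there is $M$ such that $|U_t-\bar ut|\le\epsilon t+M$ for all $t$. By (i),
\[
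\frac{m(p,C)-M}{\bar u+\epsilon}\le\inf_T\Exp[T|h]\le\Exp[\T|h]\le1+\frac{m(p,C)+M}{\bar u-\epsilon}.
\]
Finally, $m(p,C)\to\infty$ by Lemmas~\ref{lem:low1} and~\ref{lem:low0} below, which do not use this theorem.
\end{proof}

The hypothesis of (iii) holds, for example, when the gains form an irreducible finite Markov chain.

\section{Performance of the optimum solution}

It remains to evaluate $m(p,C)$. We first study a problem that has no parameters, then derive lower bounds, and then construct rules that attain them. Throughout, $C\to0$ with all other parameters fixed, and
\[
\ell=\log(1/C),\qquad b=c_1\varphi_0,\qquad\Gamma_0=\varphi_0\sqrt{8c_1\ell},\qquad\Gamma=\Gamma_0+\sqrt{c_e}.
\]

\subsection{A universal constant}

Define
\begin{equation}
K=\inf_\nu\ \Exp[\nu]\,\big(\Exp[\psi(\nu,B_\nu)]\big)^2,\qquad k=(2K)^{1/3},
\label{eq:K}
\end{equation}
where $\nu$ runs over the positive, integrable, possibly randomized stopping times of $B$. If $\nu$ is applied to $X$, a change of measure gives
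\begin{equation}
\Exp[\psi(\nu,B_\nu)]=\int\Pro^x(\nu<\infty)\,dx .
\label{eq:flat}
\end{equation}

\begin{lemma}\label{lem:K}
We have $2\pi\le K<12.13$ and $\inf_\nu\Exp[\nu+\psi(\nu,B_\nu)]=3k/2$.
\end{lemma}

\begin{proof}
Let $n=\Exp[\nu]$ and $v=\Exp[\psi(\nu,B_\nu)]$. Since $\psi(s,z)\ge\sqrt{2\pi/s}$, Jensen's inequality gives $nv^2\ge2\pi$. The inequality of the arithmetic and geometric means gives
\begin{equation}
n+v\ge\tfrac32(2nv^2)^{1/3},
\label{eq:amgm}
\end{equation}
with equality when $v=2n$. Brownian scaling turns $(n,v)$ into $(n/\delta^2,\delta v)$ for any $\delta>0$, so equality can always be arranged. This proves the second claim.

For the upper bound take $\nu=\inf\{u\ge1:|B_u|\le(u-1)/2\}$. Then $n=1+2\sqrt{2/\pi}$. Under $\Pro^x$, given $X_1=z>0$, this time is finite with probability $\min\{1,e^{-(2x-1)z}\}$. By \eqref{eq:flat} and symmetry,
\[
v=2\int_{-\infty}^{1/2}\Phi(x)\,dx+2\int_0^\infty e^{-r}\Phi(\tfrac12-r)\,dr=5\Phi(\tfrac12)+2\phi(\tfrac12)-2 .
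\]
Thus $n<2.5958$, $v<2.1615$ and $nv^2<12.13$.
\end{proof}

Problem \eqref{eq:K} differs from ours in that its prior is flat and it never rejects $\Hyp_0$. The next lemma controls both differences. Its first step adapts the nondegeneracy argument for obstacle problems (Caffarelli 1998). Its second step is in the spirit of Shepp's (1967) study of square-root boundaries.

\begin{lemma}\label{lem:loc}
There is an absolute constant $M$ with the following property. Let $\{W_s\}_{s\ge s_0}$ be a Brownian motion with $W_{s_0}=z_0$, where $0\le s_0\le1$ and $|z_0|\le1$. Write $\psi_s=\psi(s,W_s)$ and let $1\le R\le\infty$. For every positive finite stopping time $\nu\ge s_0$ there is a stopping time $\nu'$ with $\nu'\ge1/M$, $|W_{\nu'}|\le M\nu'$ and
\[
\Exp[\nu'+\psi_{\nu'}]\le\Exp[\nu+\min\{\psi_\nu,R\}]+M/R .
\]
\end{lemma}

\begin{proof}
Denote the filtration by $\{\cG_s\}$. Let $s_1=2\pi e^{16}$ and $\theta=\inf\{s\ge s_1:|W_s|\le3\sqrt s\}$.

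\emph{Step 1: we may assume $\nu\le\theta$.} Let $\zeta$ be the first time $s\ge\theta$ at which $s=2\theta$ or $|W_s-W_\theta|=\sqrt\theta$. On $[\theta,\zeta]$ the process $\psi_s$ is a martingale bounded by $\sqrt{2\pi/s_1}\,e^8=1\le R$. Work on $\{\nu>\theta\}$ and put $\iota=\nu\wedge\zeta$. Then
\begin{gather*}
\psi_\theta=\Exp[\psi_\iota|\cG_\theta]\le\Exp[\min\{\psi_\nu,R\}|\cG_\theta]+\Pro(\nu\ge\zeta|\cG_\theta),\\
2\Exp[\iota-\theta|\cG_\theta]=\Exp[\iota-\theta+(W_\iota-W_\theta)^2|\cG_\theta]\ge\theta\,\Pro(\nu\ge\zeta|\cG_\theta).
\end{gather*}
As $\theta\ge2$, we obtain $\theta+\psi_\theta\le\Exp[\nu+\min\{\psi_\nu,R\}|\cG_\theta]$. So replacing $\nu$ by $\nu\wedge\theta$ does not increase the right side of the claim.

\emph{Step 2: moments of $\theta$.} On $\{\theta>s_1\}$ and for $s_1\le s\le\theta$, the martingales $W_s^2-s$ and $W_s^4-6sW_s^2+3s^2$ are at least $8s$ and $30s^2$ respectively. Optional stopping at $\theta\wedge N$, with $N\to\infty$, gives
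\[
\Exp[\theta^2]\le s_1^2+\Exp[W_{s_1}^4]/30,\qquad \Exp[\theta-\nu|\cG_\nu]\le s_1+(W_\nu^2+s_1)/8 .
\]
Thus $\Exp[\theta^2]$ is bounded by an absolute constant, and
\begin{equation}
\Exp[\theta-\nu+\psi_\theta|\cG_\nu]\le2s_1(1+W_\nu^2).
\label{eq:cont}
\end{equation}

\emph{Step 3: construction of $\nu'$.} Let $Q=\{(s,z):\psi(s,z)\le2s_1(1+z^2)\}$. Put $\nu'=\nu$ if $\psi_\nu\le R$ and $(\nu,W_\nu)\in Q$, and put $\nu'=\theta$ otherwise. On the event where $\psi_\nu\le R$ and $(\nu,W_\nu)\notin Q$, the expected loss does not increase, by \eqref{eq:cont}. On $\{\psi_\nu>R\}$ we have
\[
\nu'+\psi_{\nu'}\le\theta+1\le R+(\theta+1)^2/(4R).
\]
This proves the inequality.

In all cases $(\nu',W_{\nu'})\in Q$. On $Q$, with $r=z^2/s$, we have $e^{r/2}\le s_1\sqrt s\,(1+rs)$. For $s\le1$ this bounds both $r$ and $1/s$. For $s\ge1$ it gives $r=O(1+\log s)$. Hence $1/s$ and $|z|/s=\sqrt{r/s}$ are bounded on $Q$.
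\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:low1}
For $0<p<1$, $\ m(p,C)\ge pKb^2C^{-2}+2b\sqrt{2pqKc_e}\,C^{-3/2}-O(1/C)$.
\end{lemma}

\begin{proof}
Consider a rule with $\Exp_0[\tau]<\infty$ and detection cost at most $\Delta$, where $\Delta$ is small. Put $\delta=\Delta/(bk)$ and $R=c_0/(b\delta)$. Define $W_s=\delta Z_u$ at time $s=\delta^2S_u$, and let $\nu=\delta^2S_\tau$. Under $\Pro_0$, $W$ is a Brownian motion started at $(s_0,z_0)=(\kappa\delta^2,\mu_x\kappa\delta)$, and $c_1\Li_\tau=b\delta\psi_\nu$. The detection cost is at least $\Exp_0[\min\{c_0,c_1\Li_\tau\}]$, so $\Exp_0[\min\{\psi_\nu,R\}]\le k$.

Take $\nu'$ from Lemma~\ref{lem:loc}. The gradient of $\log\psi$ is bounded wherever $1/s$ and $|z|/s$ are bounded. Therefore
\[
\psi(\nu'-s_0,W_{\nu'}-z_0)\le(1+O(\delta))\,\psi_{\nu'} .
\]
Now $\nu'-s_0$ is a positive stopping time of the standard Brownian motion $W_{s_0+u}-z_0$. Lemmas~\ref{lem:K} and~\ref{lem:loc} give
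\[
3k/2\le(1+O(\delta))\big(\delta^2\Exp_0[\tau]+k+O(\delta)\big).
\]
Hence $\delta^2\Exp_0[\tau]\ge k/2-O(\delta)$. In other words, for a constant $M_1$ that does not depend on the rule,
\[
\Exp_0[\tau]\ge F(\Delta):=Kb^2\Delta^{-2}-M_1\Delta^{-1}.
\]

Now let the rule have total cost at most $C$ and estimation cost $\omega$. The detection cost is positive, so $\omega<C$. As $F$ is convex near $0$,
\[
\Exp_0[\tau]\ge F(C-\omega)\ge F(C)-\omega F'(C)\ge\frac{Kb^2}{C^2}+\frac{2Kb^2\omega}{C^3}-\frac{2M_1}C .
\]
If $c_e=0$ this suffices. Otherwise Lemma~\ref{lem:term} and Jensen's inequality give $\Exp_1[\tau]\ge c_e/\omega-\kappa$. The claim follows from $2pKb^2\omega/C^3+qc_e/\omega\ge2b\sqrt{2pqKc_e}\,C^{-3/2}$.
\end{proof}

\begin{lemma}\label{lem:low0}
$m(0,C)\ge\Gamma^2/C-O(1/C)$.
\end{lemma}

\begin{proof}
Take a rule of cost at most $C$, and write $n(x)=\Exp^x[\tau]$ and $\beta(x)=\Pro^x(d=0)$. When $n(x)<\infty$, the Kullback--Leibler divergence of $\Pro^x$ from $\Pro_0$ on $\cG_\tau$ equals $x^2n(x)/2$. It is at least the divergence between the two laws of $d$. Since $\Pro_0(d=1)\le C/c_0$, we get
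\begin{equation}
x^2n(x)/2\ge(1-\beta(x))\ell-M_2,\qquad M_2=\log2+|\log c_0| .
\label{eq:kl}
\end{equation}
Put $\lambda=\Gamma^2/C^2$ and define $\delta$ by $\lambda c_1=2\ell/\delta^2$, so that $\delta\sim C/(2b)$. By Lemma~\ref{lem:term} and Jensen's inequality,
\[
\Exp_1[\tau]+\lambda C\ge\int\Big\{n(x)+\lambda c_1\beta(x)+\frac{\lambda c_e}{n(x)+\kappa}\Big\}\varphi(x)\,dx .
\]
By \eqref{eq:kl}, the first two terms in braces add up to at least $2(\ell-M_2)/\max\{x^2,\delta^2\}$. So the region $|x|\le\sqrt C$ contributes at least
\[
2(\ell-M_2)\big(\varphi_0-O(\sqrt C)\big)\Big(\frac4\delta-\frac2{\sqrt C}\Big)=\frac{8\varphi_0\ell}\delta-O(1/C)=2\sqrt\lambda\,\Gamma_0-O(1/C).
\]
The first and third terms add up to at least $2\sqrt{\lambda c_e}-\kappa$. So the region $|x|>\sqrt C$ contributes at least $2\sqrt{\lambda c_e}-O(1/C)$. Hence $\Exp_1[\tau]\ge2\sqrt\lambda\,\Gamma-\lambda C-O(1/C)=\Gamma^2/C-O(1/C)$.
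\end{proof}

\subsection{Rules that attain the bounds}

Both of our rules reject $\Hyp_0$ on the normal mixture boundary of Robbins (1970). The mixing distribution is much narrower than the prior. Given $A$ with $\ell/2\le\log A\le2\ell$, put
\begin{gather*}
a=C^{-2}\ell^{-3},\qquad\Lambda(u)=2\log A+\log(1+u/a),\\
f(u)=\sqrt{(u+a)\Lambda(u)},\qquad\rho=\inf\{u:|X_u|\ge f(u)\}.
\end{gather*}
The function $f$ is concave, being the geometric mean of two positive concave functions.

\begin{lemma}\label{lem:rho}
$\Pro_0(\rho<\infty)\le1/A$. For each fixed $c>0$, uniformly in $|x|\ge cC$,
\[
\Exp^x[\rho]\le\frac{2\log A+O(\log\ell)}{x^2}+O\Big(\frac1{C\ell|x|}\Big).
\]
\end{lemma}

\begin{proof}
The time $\rho$ is the first at which the $\Pro_0$-martingale $\sqrt{a/(u+a)}\,e^{X_u^2/(2(u+a))}$, started at $1$, reaches $A$. This gives the first claim.

Let $n=\Exp^x[\rho\wedge N]$. Wald's identity and concavity give $|x|n\le f(n)$, that is, $x^2n^2\le(n+a)\Lambda(n)$. If $n\ge a$, then $\Lambda(n)\le(4\ell+1)\sqrt{n/a}$, and so $\sqrt{n/a}\le2(4\ell+1)/(ax^2)=O(\ell^4)$. In all cases, therefore, $\Lambda(n)\le2\log A+O(\log\ell)$. The quadratic inequality yields $n\le\Lambda(n)/x^2+\sqrt{a\Lambda(n)}/|x|$. Let $N\to\infty$.
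\end{proof}

To integrate this bound we note that, for $\delta$ of order $C$,
\begin{equation}
\int_{|x|\ge\delta}\frac{\varphi(x)}{x^2}\,dx=\frac{2\varphi_0}\delta+O(\ell),\qquad\int_{|x|\ge\delta}\frac{\varphi(x)}{|x|}\,dx=O(\ell).
\label{eq:int}
\end{equation}

Let $\eta$ be a stopping time, possibly infinite, for accepting $\Hyp_0$. Let $\omega$ be the part of $C$ reserved for estimation, and put $u_e=c_e/\omega$. We use the following rule. If $\eta\le\rho$, stop at $\eta$ and decide for $\Hyp_0$. Otherwise stop at $\max\{\rho,u_e\}$, decide for $\Hyp_1$, and report $X_{u_e}/u_e$. If $c_e=0$, we take $\omega=u_e=0$ and any estimate. Since $(c_1+c_ex^2)\varphi(x)\le b+O(|x|)$, this rule satisfies
\begin{equation}
\cC(\tau,d,\hat x)\le\frac{c_0}A+\omega+\int\big(b+O(|x|)\big)\Pro^x(\eta<\infty)\,dx,\qquad\tau\le\eta\wedge\rho+u_e\ind{\rho<\infty}.
\label{eq:gen}
\end{equation}

\begin{lemma}\label{lem:up1}
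For $0<p<1$, $\ m(p,C)\le pKb^2C^{-2}+2b\sqrt{2pqKc_e}\,C^{-3/2}+O(\ell/C)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:K}, and Lemma~\ref{lem:loc} with $s_0=z_0=0$ and $R=\infty$. They provide a stopping time $\nu\ge1/M$ with $|B_\nu|\le M\nu$, for which $n=\Exp[\nu]$ and $v=\Exp[\psi(\nu,B_\nu)]$ satisfy $n+v\le3k/2+C$. By \eqref{eq:amgm}, $K\le nv^2\le K+O(C)$. In particular $v$ is bounded away from $0$. As in \eqref{eq:flat},
\[
\int|x|\,\Pro^x(\nu<\infty)\,dx\le\Exp\big[\psi(\nu,B_\nu)\big(|B_\nu|/\nu+\nu^{-1/2}\big)\big]=O(1).
\]
Let $\eta$ be $\delta^{-2}$ times the value of $\nu$ on the path $u\mapsto\delta X_{u/\delta^2}$. Then $\Exp_0[\eta]=n/\delta^2$ and $\Pro^x(\eta<\infty)=\Pro^{x/\delta}(\nu<\infty)$. The integral in \eqref{eq:gen} is thus at most $b\delta v+O(\delta^2)$. Choose
\[
A=C^{-2},\qquad\omega=\Big(\frac{qc_eC^3}{2pKb^2}\Big)^{1/2},\qquad\delta=\frac{C-\omega-M_3C^2}{bv}.
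\]
For a large enough constant $M_3$ the cost is at most $C$, and
\begin{equation}
\Exp_0[\tau]\le\frac n{\delta^2}+\frac{u_e}A\le\frac{Kb^2}{C^2}+\frac{2Kb^2\omega}{C^3}+O(1/C).
\label{eq:E0}
\end{equation}

We claim that $\Exp_1[\eta\wedge\rho]=O(\ell/C)$. The values $|x|\ge C$ contribute $O(\ell/C)$, by Lemma~\ref{lem:rho} and \eqref{eq:int}. Let $0<|x|<C$ and $N_x=64x^{-2}\log(1/|x|)$. For small $C$ we have $N_x\ge a\ge1$ and $\Lambda(N_x)\le7\log(1/|x|)$, hence $f(N_x)\le|x|N_x/2$. Since $f(u)/u$ decreases, $\Pro^x(\rho>u)\le e^{-x^2u/8}$ for $u\ge N_x$. The integral of this bound over $u\ge N_x$ is at most $8$. For $u\le x^{-2}$, the inequalities of H\"older and Markov give
\[
\Pro^x(\eta>u)\le e^{3x^2u/2}\,\Pro_0(\eta>u)^{3/4}=O\big((C^2u)^{-3/4}\big).
\]
Consequently
\[
\Exp^x[\eta\wedge\rho]\le\int_0^{x^{-2}}\Pro^x(\eta>u)\,du+N_x\Pro^x(\eta>x^{-2})+8=O\Big(\frac{\log(1/|x|)}{C^{3/2}|x|^{1/2}}\Big).
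\]
Its integral over $|x|<C$ is $O(\ell/C)$, which proves the claim. Thus $\Exp_1[\tau]\le u_e+O(\ell/C)$. Together with \eqref{eq:E0} and the choice of $\omega$, this proves the lemma.
\end{proof}

For $p=0$, three opportunities to accept $\Hyp_0$ are enough, and the rule is explicit. Put
\begin{equation}
\begin{gathered}
A=\frac{c_0\ell}C,\qquad\omega=\frac{C\sqrt{c_e}}\Gamma,\qquad\delta=\frac{C-\omega-2C/\ell}{2b},\qquad\varepsilon=\ell^{-1/7},\\
u_1=\frac{\ell^{3/7}}{\delta^2},\qquad u_2=\frac{\ell^{4/7}}{\delta^2},\qquad u_3=\frac{2\ell(1+3\varepsilon)}{\delta^2}.
\end{gathered}
\label{eq:par}
\end{equation}
Let $F_2=\{|X_{u_2}|\le\delta u_2\}$, and let $F_j=\{|X_{u_j}|\le(1-\varepsilon)\delta u_j\}$ for $j=1,3$. Let $\eta$ be the first $u_j$ for which $F_j$ occurs, and $\eta=\infty$ if none does.

\begin{lemma}\label{lem:up0}
For small $C$ this rule has cost at most $C$, and $\tau\le u_3$ on every path. Moreover $\Exp_1[\tau]\le\{\Gamma^2+O(\ell^{3/7})\}/C$.
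\end{lemma}

\begin{proof}
Note that $\delta\sim C/(2b)$ and $\varepsilon^2\delta^2u_1=\ell^{1/7}$. Write $X_{u_j}/u_j=x+\chi_j$, where $\chi_j=B_{u_j}/u_j$. For $j=1,3$, the event $F_j\setminus F_2$ forces $|\chi_j-\chi_2|\ge\varepsilon\delta$, and $\chi_j-\chi_2$ has variance at most $1/u_1$. Integrating over $x$ with the path of $B$ fixed, we get
\[
\int\Pro^x(F_2)\,dx=2\delta,\qquad\int\Pro^x(F_j\setminus F_2)\,dx\le4\delta e^{-\ell^{1/7}/2}\quad(j=1,3).
\]
In the same way $\int|x|\Pro^x(F_j)\,dx=O(\delta^2)$ for all $j$. By \eqref{eq:gen} the cost is at most $C/\ell+\omega+2b\delta+o(C/\ell)\le C$.

For $u$ of order $\ell/C^2$ we have
\begin{equation}
f(u)^2/u=2\ell+O(\log\ell).
\label{eq:f}
\end{equation}
Since $(1-\varepsilon)^2\delta^2u_3=2\ell(1+\varepsilon+O(\varepsilon^2))$, it follows that $f(u_3)\le(1-\varepsilon)\delta u_3$. So $\rho>u_3$ implies $F_3$, and $\eta\wedge\rho\le u_3$. As $u_e=\Gamma\sqrt{c_e}/C<u_3$, also $\tau\le u_3$.

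To bound $\Exp_1[\eta\wedge\rho]$, put $t=|x|-\delta$ and consider three ranges.

If $t<-2\varepsilon\delta$, then $\Pro^x(F_1^c)\le2e^{-\ell^{1/7}/2}$. Hence $\Exp^x[\eta\wedge\rho]\le u_1+u_3\Pro^x(F_1^c)=O(u_1)$. This range contributes $O(\delta u_1)=O(\ell^{3/7}/C)$.

If $t>2\varepsilon\delta$, we use Lemma~\ref{lem:rho} and \eqref{eq:int}. The contribution is at most the integral of $2\ell\varphi(x)/x^2$ over this range, plus $O((\log\ell)/C)$.

If $|t|\le2\varepsilon\delta$, put $n_x=(2\ell+\ell^{4/7})/x^2$. By \eqref{eq:f}, for some $c>0$,
\[
\Pro^x(\rho>n_x)\le\Phi\Big(\sqrt{2\ell+O(\log\ell)}-\sqrt{2\ell+\ell^{4/7}}\Big)\le e^{-c\ell^{1/7}} .
\]
Also $\Pro^x(F_2^c)\le\Phi(t\sqrt{u_2})+e^{-\ell^{4/7}/2}$ and $\eta\wedge\rho\le u_2+n_x\mathbf 1_{F_2^c}+u_3\ind{\rho>n_x}$. Therefore
\[
\Exp^x[\eta\wedge\rho]\le\frac{2\ell}{x^2}\ind{t>0}+\frac{2\ell}{x^2}\big\{\Phi(t\sqrt{u_2})-\ind{t>0}\big\}+O(u_2).
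\]
The last term contributes $O(\varepsilon\delta u_2)=O(\ell^{3/7}/C)$. The expression in braces is odd in $t$, and on each of the two intervals of this range $\varphi(x)/x^2$ equals a constant plus $O(|t|/\delta^3)$. So the middle term contributes
\[
O\Big(\frac\ell{\delta^3}\int|t|\,\Phi(-|t|\sqrt{u_2})\,dt\Big)=O\Big(\frac{\ell}{\delta^3u_2}\Big)=O(\ell^{3/7}/C).
\]

Adding the three ranges, and using \eqref{eq:int} and $C-\omega=C\Gamma_0/\Gamma$, we obtain
\[
\Exp_1[\tau]\le\frac{4\varphi_0\ell}\delta+u_e+O\Big(\frac{\ell^{3/7}}C\Big)=\frac{\Gamma\Gamma_0+\Gamma\sqrt{c_e}+O(\ell^{3/7})}C .\qedhere
\]
\end{proof}

We can now compare the restricted and the unrestricted optimum.

\begin{theorem}\label{th:2}
Let $K$ be given by \eqref{eq:K}. As $C\to0$, the following hold.
\begin{enumerate}
\item[\rm(a)] The threshold of the best $\{\cH_t\}$-adapted scheme satisfies $\gamma\sim8c_1^2\varphi_0^2\,\ell/C^2$.
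\item[\rm(b)] For $0<p<1$,
\[
m(p,C)=\frac{pKc_1^2\varphi_0^2}{C^2}+\frac{2c_1\varphi_0\sqrt{2pqKc_e}}{C^{3/2}}+O\Big(\frac\ell C\Big),\qquad\frac\gamma{m(p,C)}\sim\frac{8\ell}{pK}.
\]
\item[\rm(c)] For $p=0$,
\[
m(0,C)=\frac{8c_1\varphi_0^2\,\ell+4\varphi_0\sqrt{2c_1c_e\ell}+O(\ell^{3/7})}C,\qquad\frac\gamma{m(0,C)}\sim\frac{c_1}C .
\]
The explicit rule \eqref{eq:par} attains this expansion, and it has $\tau\le(1+o(1))\gamma$ on every path.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is a moderate deviation calculation of the type introduced by Rubin and Sethuraman (1965). Fix a large $u$ and let $s=u+\kappa$. The event $E=\{c_1\Li_u\le c_0\}$ has the form $\{Z_u^2\le s(\log s+O(1))\}$. Under $\Pro_1$ we have $Z_u/s\sim\cN(\mu_x,\sigma_x^2-1/s)$, so
\[
\cC(u)\ge\Exp_0[\min\{c_0,c_1\Li_u\}]\ge c_1\Pro_1(E)\sim2b\sqrt{(\log s)/s}.
\]
Conversely, decide for $\Hyp_0$ exactly on $E$, and otherwise report $\x_u$. Under $\Pro_0$ we have $Z_u\sim\cN(\mu_x\kappa,u)$, so $\Pro_0(E^c)=O(s^{-1/2})$. The estimation cost is $O((\log s)/s)$. Hence $\cC(u)\sim2b\sqrt{(\log u)/u}$. The equation $\cC(\gamma)=C$ now gives $\log\gamma\sim2\ell$ and $\gamma\sim8b^2\ell/C^2$.

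Part (b) follows from Lemmas~\ref{lem:low1} and~\ref{lem:up1}. Part (c) follows from Lemmas~\ref{lem:low0} and~\ref{lem:up0}, together with $u_3\sim2\ell/\delta^2\sim\gamma$.
\end{proof}

By Theorem~\ref{th:1}(iv), the two ratios in Theorem~\ref{th:2} are also the asymptotic ratios of the expected sample sizes, on each realization with $U_t/t\to\bar u\in(0,\infty)$.

\medskip
{\sc Remark 1:} The path $X$ need not be simulated. At time $t$ it is enough to stop with the probability that a Brownian bridge joining the last two states meets the stopping set. External randomization can also be avoided. Let $t_1<t_2$ be the first two instants with nonzero gain. Given $(x,h)$, the variable
\[
\frac{h_{t_2}y_{t_1}-h_{t_1}y_{t_2}}{\sigma\sqrt{h_{t_1}^2+h_{t_2}^2}}
\]
is standard Gaussian and independent of $\{V_t\}_{t\ge t_2}$. Use it in place of $\xi$, and treat the first $t_2$ samples as one. The result is a feasible nonrandomized triplet whose stopping time is distributed as $\max\{\T,t_2\}$.

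\smallskip
{\sc Remark 2:} Some excess in Theorem~\ref{th:1} is unavoidable: no triplet is exactly optimum for all constant gain sequences. Indeed, $r=\Pro(T=0)$ cannot depend on the gain, and feasibility forces $r<C/C_{\max}$, because $g>0$. Take $r<r'<C/C_{\max}$. For a large gain, it is feasible to take no sample with probability $r'$ and one sample otherwise. This uses $1-r'<\Exp[T]$ samples on average.

\smallskip
{\sc Remark 3:} In both expansions, detection fixes the first term and estimation enters the second. For $c_e>0$, the rules that attain them reserve for estimation a fraction $\omega/C$ of the allowed cost. This fraction is of order $\sqrt C$ when $p>0$, and of order $\ell^{-1/2}$ when $p=0$. We do not have closed forms for $K$ or for the set $D_\lambda$. Neither depends on the gains, so both can be computed off-line.

\smallskip
{\sc Remark 4:} The two expansions of $m(p,C)$ are not tied to a Gaussian prior. Their proofs use only three properties of $\varphi$. The first is $|\varphi(x)-\varphi_0|+x^2\varphi(x)=O(|x|)$. The second is that the likelihood ratio is at least $\varphi_0\psi(u+\kappa,X_u+z)$ for some constants $\kappa,z$. The third is that the posterior variance is at least $1/(u+\kappa)$. Suppose $\varphi$ is positive and twice continuously differentiable, has finite variance, and $x^2\varphi(x)$ and $(\log\varphi)''$ are bounded. The first property is then clear. With $\kappa=\sup|(\log\varphi)''|$ and $z=\varphi'(0)/\varphi_0$, the second follows from Taylor's formula. The third is the Cram\'er--Rao inequality, since the posterior density has Fisher information at most $u+\kappa$. The expansions therefore hold unchanged for logistic priors, finite Gaussian mixtures, and Student priors with finite variance.

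\begin{thebibliography}{99}
\small

\bibitem{Caf}
{\sc L. A. Caffarelli}, {\em The obstacle problem revisited}, J. Fourier Anal. Appl., 4 (1998), pp. 383--402.

\bibitem{CNS}
{\sc U. Cetin, A. Novikov and A. N. Shiryaev}, {\em Bayesian sequential estimation of a drift of fractional Brownian motion}, Seq. Anal., 32 (2013), pp. 288--296.

\bibitem{Che}
{\sc H. Chernoff}, {\em Sequential tests for the mean of a normal distribution}, Proc. Fourth Berkeley Symp. Math. Statist. Probab., 1 (1961), pp. 79--91.

\bibitem{JT}
{\sc C. Jennison and B. W. Turnbull}, {\em Group Sequential Methods with Applications to Clinical Trials}, Chapman \& Hall/CRC, Boca Raton, 2000.

\bibitem{JPPZ}
{\sc P. Johnson, J. L. Pedersen, G. Peskir and C. Zucca}, {\em Detecting the presence of a random drift in Brownian motion}, Stochastic Process. Appl., 150 (2022), pp. 1068--1090.

\bibitem{Lai}
{\sc T. L. Lai}, {\em Nearly optimal sequential tests of composite hypotheses}, Ann. Statist., 16 (1988), pp. 856--886.

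\bibitem{Ler}
{\sc H. R. Lerche}, {\em The shape of Bayes tests of power one}, Ann. Statist., 14 (1986), pp. 1030--1048.

\bibitem{Lor}
{\sc G. Lorden}, {\em On excess over the boundary}, Ann. Math. Statist., 41 (1970), pp. 520--527.

\bibitem{ME}
{\sc D. Middleton and R. Esposito}, {\em Simultaneous optimum detection and estimation of signals in noise}, IEEE Trans. Inform. Theory, 14 (1968), pp. 434--444.

\bibitem{MJTW}
{\sc G. V. Moustakides, G. H. Jajamovich, A. Tajer and X. Wang}, {\em Joint detection and estimation: Optimum tests and applications}, IEEE Trans. Inform. Theory, 58 (2012), pp. 4215--4229.

\bibitem{PS}
{\sc G. Peskir and A. N. Shiryaev}, {\em Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, Basel, 2006.

\bibitem{RFZ18}
{\sc D. Reinhard, M. Fau\ss{} and A. M. Zoubir}, {\em Bayesian sequential joint detection and estimation}, Seq. Anal., 37 (2018); arXiv:1807.03234.

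\bibitem{RFZ21}
{\sc D. Reinhard, M. Fau\ss{} and A. M. Zoubir}, {\em Asymptotically optimal procedures for sequential joint detection and estimation}, arXiv:2105.04828 (2021).

\bibitem{RZ}
{\sc D. Reinhard and A. M. Zoubir}, {\em (Sequential) joint detection and estimation: Classic results and new directions}, arXiv:2608.26278 (2026).

\bibitem{Rob}
{\sc H. Robbins}, {\em Statistical methods related to the law of the iterated logarithm}, Ann. Math. Statist., 41 (1970), pp. 1397--1409.

\bibitem{RS}
{\sc H. Rubin and J. Sethuraman}, {\em Bayes risk efficiency}, Sankhy\=a Ser. A, 27 (1965), pp. 347--356.

\bibitem{She}
{\sc L. A. Shepp}, {\em A first passage problem for the Wiener process}, Ann. Math. Statist., 38 (1967), pp. 1912--1914.

\bibitem{YLW}
{\sc Y. Yilmaz, S. Li and X. Wang}, {\em Sequential joint detection and estimation: Optimum tests and applications}, IEEE Trans. Signal Process., 64 (2016); arXiv:1411.1440.

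\bibitem{YMW}
{\sc Y. Yilmaz, G. V. Moustakides and X. Wang}, {\em Sequential joint detection and estimation}, arXiv:1302.6058 (2013).

\end{thebibliography}
\end{document}
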